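# Non-convergence and exact rates of Stochastic Decomposition with Diminishing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which diminishing step sizes can be used in the stochastic decomposition (SD) algorithm of Liu and Sen for strongly convex two-stage stochastic quadratic-linear programs (SQLP) with bounded data and non-negative recourse. We show that a non-increasing schedule $a_k\to0$ leads to the optimum of every such problem if and only if $ka_k$ is unbounded. This excludes the harmonic schedule $\tau/(k+1)$, for which an $O(N^{-1})$ rate has been stated.

The failure is not exceptional. With finitely many scenarios and any $\tau$, SD converges with probability one to a non-optimal point for almost every distribution whose optimum has positive recourse costs, moves with the distribution, and cannot be certified by two cuts. The proof shows that convergence would produce a superefficient estimator. If the optimum is also interior and in general position, the schedule $\tau(k+1)^{-\gamma}$ with $0<\gamma<1$ gives an almost sure error of exact order $N^{-1}$ across the kink of the objective. Along the kink the exact order, in the limsup sense, is $N^{-(1-\gamma)/2}$.

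Finally, at an optimum with sharpness constant $\rho$, the harmonic schedule converges once $\tau$ exceeds a threshold of order $\rho^{-4}$. Examples satisfying all the assumptions of Liu and Sen show that this order cannot be lowered.

## 1 Introduction

In two-stage stochastic programming, a plan is fixed before the uncertain data are known, and a recourse action corrects it afterwards. A retailer, for instance, orders several products and later pays for shortages and leftovers. When the data are described by finitely many scenarios and the correction is a linear program, the expected recourse cost is piecewise linear. The optimal plan often lies on a kink of this function: some orders equal a possible demand exactly, while others vary continuously with the scenario probabilities. This paper studies how a sampling algorithm behaves near such a plan.

### 1.1 Stochastic methods and their step sizes

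Sample Average Approximation (SAA) solves the problem for an empirical distribution. Stochastic Approximation (SA), which originates in [18], takes one subgradient step per observation. For strongly convex problems, SA with steps $\tau/k$ and sufficiently large $\tau$ has expected error $O(N^{-1/2})$ [14].

SD was introduced by Higle and Sen [6]. It approximates the growing sample average by affine minorants, or cuts. When the $k$th observation arrives, the old cuts are multiplied by $(k-1)/k$ so that they remain minorants. A proximal term with a fixed weight was added in [7], and the method was developed further by Sen and Liu [19]. Liu and Sen [13] extended SD to quadratic programs and gave it the harmonic step size of SA. Other stochastic bundle methods have complexity guarantees [12], but they do not rescale cuts in this way.

### 1.2 Convergence properties and our contributions

The main theorem of [13] states that SD with steps $\tau/(k+1)$ has expected error $O(N^{-1})$ when $\tau\mu>1$, where $\mu$ is the first-stage modulus of strong convexity. It assumes in particular that the optimum is sharp and that the recourse function is differentiable near it. The rate has since been used in the analysis of compromise decisions [3]. Liu and Sen ask whether SD retains guarantees like those of SA without the assumptions at the optimum. They also leave the effect of $\tau$ for further study.

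Table 1 summarizes our answers. Without the assumptions at the optimum, no value of $\tau$ guarantees even convergence. With them, the condition $\tau\mu>1$ is still insufficient. Proposition 3 and Theorem 12 of [13] therefore do not hold as stated for Algorithm 1 of that paper. (We follow the numbering of its October 2019 version.) The rate analysis there discards the rejected candidates, whereas the sum of the step sizes over the accepted ones can be finite.

*Table 1: Almost sure behavior of SD for SQLP under (A1)–(A4). The conditions are defined in section 2, and $p$ is the vector of scenario probabilities.*

| Schedule | Problem class | Behavior | Result |
|---|---|---|---|
| $\sup ka_k=\infty$ | all | optimal limit | Theorem 3 |
| $\sup ka_k<\infty$ | (C1)–(C3), almost every $p$ | non-optimal limit | Theorem 6 |
| $\tau/(k+1)$ | sharp optimum | worst-case threshold $\tau\asymp\rho^{-4}$ | Theorems 3, 8 |
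| $\tau(k+1)^{-\gamma}$, $0<\gamma<1$ | (C1), (C3), (G), almost every $p$ | $N^{-1}$ across the kink, $N^{-(1-\gamma)/2}$ (limsup) along it | Theorem 11 |

The mechanism can be described informally. Only two cuts are up to date at any time, and the others are too low by at least order $1/k$. If three cuts are needed to locate the kink, every candidate misses it, at a cost of order $1/k$. At distance $\|z\|$ from the optimum along the kink, a step gains about $a_k\|z\|^2$. Progress therefore stalls when $\|z\|^2$ is about $1/(ka_k)$.

Several tools are borrowed:

- Lemma 1(a) is the usual null-step estimate for bundle methods [8, 4], with a term added for rescaling. That small steps interact badly with inexact cuts is familiar from Kiwiel's work [9].
- The splitting into directions across and along a kink is that of [11]. The geometric decrease in Lemma 9 adapts the interior-point case of the Frank–Wolfe analysis in [5].
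- Lemma 5 is a version of Le Cam's theorem that superefficiency is confined to a null set [10, 21]. Its zero–one argument resembles those used for non-convergence of SA to unstable points [17].
- Comparing proximal steps with a subgradient flow is standard [16], as is the use of a maximum of coordinates in lower bounds [15].

Section 2 sets up the problem. Section 3 describes SD and proves the positive convergence result. Section 4 contains the non-convergence results, section 5 the exact rates, and section 6 concluding remarks.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $P_W$ for the orthogonal projection onto a subspace $W$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line. These constants, and the index implied by "for large $k$", may depend on the sample path.

### 2.1 Two-stage stochastic quadratic-linear programming

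We consider the problem

$$\min_{x\in X}\ f(x)\triangleq q(x)+\mathbf E[h(x,\tilde\omega)],\qquad q(x)\triangleq\tfrac12x^\top Qx+b^\top x,\tag{1}$$

where $h(x,\omega)=\min\{d^\top y: Dy=\xi(\omega)-T(\omega)x,\ y\ge0\}$. The standing assumptions are those of [13], with compactness of the outcome set read as boundedness of the data.

(A1) $Q$ is symmetric, with smallest eigenvalue $\mu>0$.

(A2) $X$ is a nonempty polytope, and $\xi$ and $T$ are bounded.

(A3) $h$ is finite on $X$, and the second-stage dual polyhedron has a nonempty vertex set $V$.

(A4) $h\ge0$ on $X$.

By duality,

$$h(x,\omega)=\max_{\pi\in V}h_\pi(x,\omega),\qquad h_\pi(x,\omega)\triangleq\pi^\top(\xi(\omega)-T(\omega)x).\tag{2}$$

Every finite maximum of affine functions arises in this way, with a simplex as the dual polyhedron. For $V'\subseteq V$ we write $h_{V'}=\max_{\pi\in V'}h_\pi$.

Fix $L,H>0$ such that every piece $h_\pi(\cdot,\omega)$ is $L$-Lipschitz and is bounded by $H$ in absolute value on $X$. Let $M=L+\max_X\|\nabla q\|$, and let $x^*$ be the solution of (1).

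The rate theorem of [13] also assumes the following.

(B1) The constraints active at $x^*$ are linearly independent.

(B2) The recourse function is Lipschitz in $x$, which is automatic here.

(B3) The functions $h(\cdot,\omega)$ are differentiable on a common neighborhood of $x^*$.

(B4) The optimum is sharp: $f(x)\ge f(x^*)+\rho\|x-x^*\|$ on $X$ for some $\rho>0$.

(B5) Strict complementarity holds at $x^*$.

We use these only where they are named.

### 2.2 Optimal solutions that need three cuts

Suppose that there are finitely many scenarios $s=1,\dots,S$, with probabilities $p_s>0$. We regard all other data as fixed and write $x^*=x^*(p)$. "Almost every $p$" refers to Lebesgue measure on the simplex.

A *selection* is a tuple $\boldsymbol\pi\in V^S$. It defines the cut $\ell^p_{\boldsymbol\pi}=\sum_sp_sh_{\pi_s}(\cdot,s)$. It is *optimal* if $h_{\pi_s}(x^*,s)=h(x^*,s)$ for all $s$. Our lower bounds use the following conditions.

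(C1) $h(x^*,s)>0$ for every $s$.

(C2) There are no optimal selections $\boldsymbol\pi,\boldsymbol\pi'$, equal or distinct, such that $x^*$ minimizes $q+\max\{\ell^p_{\boldsymbol\pi},\ell^p_{\boldsymbol\pi'}\}$ over $X$.

(C3) The map $x^*(\cdot)$ is not constant on any neighborhood of $p$.

Condition (C1) says that rescaling really lowers a cut, and (C2) says that two cuts cannot certify optimality. For the exact rates we strengthen (C2). Let

$$\mathcal G=\{\nabla q(x^*)+\nabla\ell^p_{\boldsymbol\pi}:\boldsymbol\pi\text{ optimal}\},\qquad W=\operatorname{span}\mathcal G,\qquad U=W^\perp .$$

(G) The point $x^*$ is interior to $X$, $\dim W\ge2$, and the origin is not a convex combination of $\dim W$ or fewer elements of $\mathcal G$.

The last requirement is one of general position. For fixed $p$, it can fail at an interior optimum with $\dim W\geq 2$ only for a null set of cost vectors $b$. Indeed, failure means that $-b=Qx+g$, where $x$ lies in a translate of $U$ and $g$ lies in a polytope of dimension less than $\dim W$. Only finitely many such pairs of sets occur.

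**Example.** Consider the simple recourse problem on $X=[-1,1]^3$ with

$$q(x)=\tfrac12\|x\|^2+\tfrac12x_1+\tfrac14x_2,\qquad h(x,\omega)=|x_1|+|x_2|+|x_3-\omega|,\tag{3}$$

where $\tilde\omega=\pm1$ has mean $\bar\omega\in(-1,1)$. Zero is the best lower bound on $h$ in each scenario. The solution is $x^*=(0,0,\bar\omega)$, so (C1) and (C3) hold.

Condition (G) fails only if $(-\frac12,-\frac14)$ lies on a segment joining two points of $\{\pm1,\pm\bar\omega\}^2$. For two formally distinct points, collinearity with $(-\frac12,-\frac14)$ is a polynomial equation in $\bar\omega$. At $\bar\omega=1$ or at $\bar\omega=-1$, the two points are distinct corners of the square and the equation is false. Hence (G), and with it (C2), holds for all but finitely many $\bar\omega$.

## 3 Stochastic Decomposition (SD) Algorithm

### 3.1 The SD algorithm with a general schedule

A *schedule* is a positive non-increasing sequence $a_k\to0$. Fix a schedule, $r\in(0,1)$ and $\hat x^0\in X$. The algorithm maintains a maximum of cuts $m_k$ and the model $f_k=q+m_k$.

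**Algorithm SD.** Start with $V_0=\emptyset$, $m_0=0$ and $\alpha_0=a_0$. For $k=1,2,\dots$, do the following.

1. Compute the candidate $x^k=\operatorname{argmin}_{x\in X}\{f_{k-1}(x)+\|x-\hat x^{k-1}\|^2/(2\alpha_{k-1})\}$ and the multipliers of the cuts. Put $\delta_k=f_{k-1}(\hat x^{k-1})-f_{k-1}(x^k)$.
2. Draw an independent sample $\omega^k$. Obtain $V_k$ by adding to $V_{k-1}$ a vertex that attains $h(x^k,\omega^k)$.
3. At each of $x^k$ and $\hat x^{k-1}$, form a *fresh cut* $\frac1k\sum_{i\le k}h_{\pi_i}(\cdot,\omega^i)$, where $\pi_i\in V_k$ attains $h_{V_k}(\cdot,\omega^i)$ at that point.
4. Delete the old cuts with zero multiplier and multiply the other old cuts by $(k-1)/k$. Let $m_k$ be the maximum of these and the two fresh cuts.
5. If $f_k(x^k)-f_k(\hat x^{k-1})\le-r\delta_k$, the iteration is *serious*: set $\hat x^k=x^k$ and $\alpha_k=a_k$. Otherwise it is *null*: set $\hat x^k=\hat x^{k-1}$ and $\alpha_k=\alpha_{k-1}$.

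With $a_k=\tau/(k+1)$, this is Algorithm 1 of [13] run without a stopping rule. Ties are resolved by any fixed measurable rule based on the samples drawn so far, with equal samples receiving equal vertices within a cut. The starting point, parameters and tie rule do not depend on $p$. The exceptional null sets below may depend on them.

About the step size at null iterations, we use only that $a_k\le\alpha_k\le\alpha_{k-1}$. All results therefore also hold if $\alpha_k=a_k$ at every iteration. They also hold if cuts with zero multiplier are kept.

Let $\mathcal K$ be the set of serious iterations, and define

$$F_k=q+\frac1k\sum_{i\le k}h(\cdot,\omega^i),\qquad G_k=q+\frac1k\sum_{i\le k}h_{V_k}(\cdot,\omega^i).$$

A cut of $m_k$ created at iteration $j$ is at most $\frac1k\sum_{i\le j}h(\cdot,\omega^i)$. Hence

$$f_k\le F_k\ \text{ on }X,\qquad f_k\ge G_k\ \text{ at }x^k\text{ and }\hat x^{k-1}.\tag{4}$$

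Next define

$$g^k=\frac{\hat x^{k-1}-x^k}{\alpha_{k-1}},\qquad\Delta_k=\delta_k-\tfrac12\alpha_{k-1}\|g^k\|^2 .$$

Thus $\Delta_k$ is the decrease of the objective in step 1. Let $\bar\ell$ be the convex combination of the cuts of $m_{k-1}$ given by the multipliers. The optimality conditions give $\bar\ell(x^k)=m_{k-1}(x^k)$ and

$$f_{k-1}(x)\ge q(x)+\bar\ell(x)\ge f_{k-1}(x^k)+\langle g^k,x-x^k\rangle,\qquad x\in X.\tag{5}$$

Take $x=\hat x^{k-1}$ and use that $f_{k-1}$ is $M$-Lipschitz. This gives $\|g^k\|\le M$ and

$$\alpha_{k-1}\|g^k\|^2\le\delta_k\le M^2\alpha_{k-1},\qquad\tfrac12\delta_k\le\Delta_k\le\delta_k.\tag{6}$$

Expanding the square and using (4)–(6), we obtain for every $v\in X$

$$\|x^k-v\|^2\le\|\hat x^{k-1}-v\|^2+2\alpha_{k-1}\big(F_{k-1}(v)-f_{k-1}(\hat x^{k-1})\big)+2M^2\alpha_{k-1}^2.\tag{7}$$

Finally, suppose that $y\in X$ and $0<e\le f_k(\hat x^k)-F_k(y)$. Testing step 1 on the segment from $\hat x^k$ to $y$ gives

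$$\Delta_{k+1}\ge\tfrac12\min\big\{e,\ \alpha_ke^2/\|y-\hat x^k\|^2\big\}.\tag{8}$$

### 3.2 The convergence result for the SD algorithm

The first lemma measures the effect of rescaling in one iteration.

**Lemma 1.** *Suppose (A1)–(A4) hold and $V_k=V_{k-1}$.*

*(a) If $k$ is null, then for every $t\in[0,1]$,*
$$\Delta_{k+1}\le(1-(1-r)t)\Delta_k+2L^2t^2\alpha_{k-1}+3H/k.$$

*(b) If $k$ is serious, then $\Delta_{k+1}\le2\delta_k+3H/k$.*

*Proof.* Write $\hat x=\hat x^{k-1}$ and $\alpha=\alpha_{k-1}$. Rescaling changes a cut by at most $H/k$ on $X$, and $|G_k-G_{k-1}|\le2H/k$. Together with (4), this gives

$$f_k(\hat x)\le f_{k-1}(\hat x)+2H/k,\qquad m_k\ge\bar\ell-H/k\ \text{ on }X.\tag{9}$$

(a) Let $\ell$ be a cut of $m_k$ attaining $m_k(x^k)$. Put
$$A=q+\bar\ell-f_{k-1}(\hat x),\qquad A_0=q+\ell-f_k(\hat x).$$
By (9), $f_k-f_k(\hat x)\ge A+\varphi-3H/k$ on $X$, where $\varphi=t(A_0-A)$ is affine. By (5),
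$$A(x)+\frac{\|x-\hat x\|^2}{2\alpha}\ge-\Delta_k+\frac{\|x-x^k\|^2}{2\alpha}.$$
Since $\alpha_k\le\alpha$, minimizing over $x$ yields

$$\Delta_{k+1}\le\Delta_k-\varphi(x^k)+\tfrac12\alpha\|\nabla\varphi\|^2+3H/k.\tag{10}$$

The test in step 5 failed, so $\varphi(x^k)\ge t(1-r)\delta_k$. Also $\|\nabla\varphi\|\le2Lt$. This proves (a).

(b) By (9), $f_k(x^k)\le f_k(\hat x)\le f_{k-1}(x^k)+\delta_k+2H/k$. Then (5) and (9) give
$$f_k(x)-f_k(x^k)\ge\langle g^k,x-x^k\rangle-\delta_k-3H/k.$$
Thus $\Delta_{k+1}\le\delta_k+\frac12\alpha\|g^k\|^2+3H/k$, and (6) applies. □

**Lemma 2.** *Suppose (A1)–(A4) hold. With probability one, $V_k$ is eventually a fixed set $\bar V$, $F_k\to f$ uniformly on $X$, and*
$$\delta_k\to0,\qquad x^k-\hat x^{k-1}\to0,\qquad f_k(\hat x^k)-f(\hat x^k)\to0.$$
*If there are finitely many scenarios, then also $h_{\bar V}(x^k,s)=h(x^k,s)$ for all $s$ and all large $k$.*

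*Proof.* See Appendix A. □

**Theorem 3 (Convergence of SD).** *Suppose (A1)–(A4) hold, and let $\theta=\limsup ka_k$. With probability one, $\hat x^k$ converges to a point $\bar x$. If $0<\sigma\le L$ and*

$$\theta>\frac{192\,L^2H}{(1-r)^2\sigma^4},\tag{11}$$

*then $f(\bar x)-f(x^*)\le\sigma\|\bar x-x^*\|$, and hence $\|\bar x-x^*\|\le2\sigma/\mu$. In particular, $\bar x=x^*$ in each of the following cases:*

*(a) $\theta=\infty$;*

*(b) (B4) holds with $\rho\le L$, and (11) holds with $\sigma=\rho$.*

*Proof.* Let $d_k=\|\hat x^k-x^*\|$. If $\sum_{k\in\mathcal K}\alpha_{k-1}<\infty$, the incumbents converge because $\|g^k\|\le M$. Otherwise $\mathcal K$ is infinite and $\alpha_k\to0$. Then (7), Lemma 2 and strong convexity give
$$d_k^2\le(1-\mu\alpha_{k-1})d_{k-1}^2+o(\alpha_{k-1}),\qquad k\in\mathcal K,$$
and the divergence of the sum implies $d_k\to0$.

Now suppose that $f(\bar x)-f(x^*)>\sigma\|\bar x-x^*\|$. Then $\bar x\ne x^*$, so the sum is finite. For large $k$ we may apply (8) with $y=x^*$ and $e=\sigma d_k$. Since $\Delta_{k+1}\to0$ while $d_k$ has a positive limit, it follows that $\Delta_{k+1}\ge\sigma^2\alpha_k/2$ for large $k$.

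Choose $t=(1-r)\sigma^2/(8L^2)$ in Lemma 1(a). Every late null iteration then satisfies
$$\Delta_{k+1}-\Delta_k\le-\frac{(1-r)^2\sigma^4}{32L^2}\,\alpha_{k-1}+\frac{3H}k.$$
At a serious iteration, $\Delta_{k+1}-\Delta_k\le M^2\alpha_{k-1}$.

Sum these bounds over $N/2<k\le N$. The step sizes of the serious iterations in this range add up to $o(1)$, and $\Delta_k\to0$. Therefore
$$\frac{(1-r)^2\sigma^4}{32L^2}\cdot\frac{Na_N}2\le3H+o(1),$$
which contradicts (11). For (a), let $\sigma\to0$. For (b), take $\sigma$ slightly smaller than $\rho$. □

## 4 Non-convergence of SD with Harmonic Step Sizes

### 4.1 Failure for almost every distribution

In this subsection and in section 5 there are finitely many scenarios. Let $p^k$ be the empirical distribution, and put
$$\nu_k=\sup_{j\ge k}\|p^j-p\|_1 .$$
Then $F_k-f$ is $L\nu_k$-Lipschitz. By Hoeffding's inequality and the Borel–Cantelli lemma, $\nu_k=O(\sqrt{\log k/k})$ almost surely.

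The argument has three parts. We first show that the model always predicts a decrease of order $\min\{\alpha_k,1/k\}$. Serious iterations must realize a fraction of it, so their step sizes are summable. We then show that an algorithm reaching $x^*$ with summable steps would allow $x^*$ to be estimated more accurately than the sample permits.

**Lemma 4.** *Suppose (A1)–(A4), (C1) and (C2) hold. There are $h_0>0$ and a ball $B$ centered at $x^*$ such that, almost surely on the event $\hat x^k\to x^*$, the following hold for large $k$.*

*(a) A cut $\ell$ of $m_k$ created at iteration $j$ satisfies $q+\ell\le F_k-h_0(k-j)/k$ on $B\cap X$.*

*(b) We have $f_k=F_k$ at $x^k$ and at $\hat x^{k-1}$. Both fresh cuts have the form $\ell^{p^k}_{\boldsymbol\pi}$ with $\boldsymbol\pi$ optimal.*

*(c) $\Delta_{k+1}\ge c\min\{\alpha_k,1/k\}$.*

*Proof.* Choose $B$ and $h_0$ so that, on $B$, every $h(\cdot,s)$ is at least $h_0$ and is attained only by vertices that attain it at $x^*$. The cut in (a) omits $k-j$ samples, each of which contributes at least $h_0/k$ to $F_k$. This proves (a).

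By Lemma 2, $h_{\bar V}=h$ at all late candidates. These converge to $x^*$, so equality also holds at $x^*$. A late incumbent is a late candidate if $\mathcal K$ is infinite, and is $x^*$ otherwise. Thus $G_k=F_k$ at $x^k$ and $\hat x^{k-1}$. Statement (b) follows from (4) and the choice of $B$.

For (c), note that there are finitely many pairs of optimal selections. By (C2), there is $\eta>0$ such that each pair has a point $y\in X$ with
$$q(y)+\max\{\ell^p_{\boldsymbol\pi}(y),\ell^p_{\boldsymbol\pi'}(y)\}\le f(x^*)-2\eta.$$
Take the point $y$ belonging to the two fresh cuts, and let $x=\hat x^k+\lambda(y-\hat x^k)$ with $0\le\lambda\le1/k$. Since $p^k\to p$ and $f_k(\hat x^k)\to f(x^*)$, convexity gives
$$q(x)+\ell(x)\le f_k(\hat x^k)-\lambda\eta$$
for both fresh cuts. By (a) and (b), every other cut satisfies
$$q(x)+\ell(x)\le f_k(\hat x^k)+\lambda M\operatorname{diam}X-h_0/k.$$
Hence $f_k(x)\le f_k(\hat x^k)-\lambda\eta$ whenever $\lambda\le c/k$, and so
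$$\Delta_{k+1}\ge\lambda\eta-\lambda^2(\operatorname{diam}X)^2/(2\alpha_k).$$
Take $\lambda$ to be a small multiple of $\min\{\alpha_k,1/k\}$. □

The statistical obstruction is needed along the random set $\mathcal K$, so we state it in that form.

**Lemma 5.** *Suppose (A1)–(A4) hold. For $\epsilon\in\{1,\frac12,\frac13,\dots\}$, let $Y_k^\epsilon$ be a function of the first $k$ samples that does not depend on $p$. For almost every $p$ satisfying (C3), the following hold.*

*(a) No incumbent equals $x^*(p)$.*

*(b) The following event has probability zero: $\mathcal K$ is infinite and, for every $\epsilon$,*

$$\|Y_k^\epsilon-x^*(p)\|\le\epsilon(\nu_k+k^{-1/2})\quad\text{for all large }k\in\mathcal K.\tag{12}$$

*Proof.* See Appendix A. □

**Theorem 6 (Non-convergence of SD).** *Consider an SQLP with finitely many scenarios satisfying (A1)–(A4), and let $\sup ka_k<\infty$. For almost every $p$ satisfying (C1)–(C3), the incumbents converge with probability one to a point different from $x^*$.*

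*Proof.* The incumbents converge by Theorem 3. We work on the event $\hat x^k\to x^*$ and show that it is null. By Lemma 5(a), we may assume that $\mathcal K=\{k_1<k_2<\cdots\}$ is infinite.

*Step 1: the serious steps are summable.* Since $ka_k$ is bounded, Lemma 4(c) gives $\delta_k\ge ca_k$ for large $k$. By Lemma 4(b), a late serious iteration satisfies $F_k(x^k)-F_k(\hat x^{k-1})\le-r\delta_k$. The step size used at $k_i$ is at most $a_{k_{i-1}}$. Therefore
$$f(\hat x^{k_i})-f(\hat x^{k_{i-1}})\le-ca_{k_i}+LM\nu_{k_i}a_{k_{i-1}}.$$
Since $\nu_k\to0$ and $f$ is bounded on $X$, summation gives $\sum_ia_{k_i}<\infty$. Hence
$$R_N\triangleq\sum_{k\in\mathcal K,\ k>N}\alpha_{k-1}\to0.$$

*Step 2: an estimator.* Let $y(t)$ solve the subgradient flow
$$-\dot y\in\partial F_N(y)+N_X(y),\qquad y(0)=\hat x^N,$$
where $N_X$ is the normal cone. By [1, Theorem 3.1], this inclusion has a unique Lipschitz solution on $[0,\infty)$. Its speed is bounded by the least norm in $\partial F_N(y(0))+N_X(y(0))$, and hence by $M$. For $v\in X$ and almost every $t$,

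$$\frac d{dt}\|y(t)-v\|^2\le2\big(F_N(v)-F_N(y(t))\big).\tag{13}$$

For a fixed $\eta>0$, the point $y(\eta)$ is a function of the first $N$ samples alone.

*Step 3: its error.* Let $N\in\mathcal K$ be so large that $R_N\le\eta$ and Lemma 4 applies from $N$ on. All subsequent step sizes are at most $a_N$. For $k\ge N$, put
$$t_k=R_N-R_k,\qquad e_k=\|\hat x^k-y(t_k)\|.$$
Then $e_N=0$, and $e_k$ does not change at null iterations.

For a serious $k>N$, write $\alpha=\alpha_{k-1}$, $\hat x=\hat x^{k-1}$ and $y=y(t_{k-1})$. Integrate (13) over $[t_{k-1},t_k]$ with $v=x^k$. The speed bound and $\|x^k-\hat x\|\le M\alpha$ give
$$e_k^2\le\|x^k-y\|^2+2\alpha\big(F_N(\hat x)-F_N(y)\big)+3M^2\alpha^2.$$
By (7) and Lemma 4(b),
$$\|x^k-y\|^2\le e_{k-1}^2+2\alpha\big(F_{k-1}(y)-F_{k-1}(\hat x)\big)+2M^2\alpha^2.$$
The function $F_{k-1}-F_N$ is $2L\nu_N$-Lipschitz. Adding the two inequalities therefore gives
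$$e_k^2\le e_{k-1}^2+4L\nu_N\alpha e_{k-1}+5M^2\alpha^2.$$
Thus $e=\sup_ke_k$ satisfies $e^2\le4L\eta\nu_Ne+5M^2\eta a_N$. Letting $k\to\infty$, we obtain
$$\|y(R_N)-x^*\|\le e\le4L\eta\nu_N+M\sqrt{5\eta a_N}.$$

Since $x^*$ minimizes $f$, we have $F_N(x^*)-F_N(v)\le L\nu_N\|v-x^*\|$ on $X$. By (13), the distance from the flow to $x^*$ grows at a rate of at most $L\nu_N$. Consequently
$$\|y(\eta)-x^*\|\le5L\eta\nu_N+M\sqrt{5\eta a_N}.$$

Given $\epsilon$, choose $\eta$ in terms of $L$, $M$ and $\sup ka_k$ so that the right side is at most $\epsilon(\nu_N+N^{-1/2})$. Set $Y_N^\epsilon=y(\eta)$. Then (12) holds for every $\epsilon$, and Lemma 5(b) completes the proof. □

Theorem 3(a), Theorem 6 and example (3) give the following criterion.

**Corollary 7.** *A schedule makes SD converge almost surely to the optimum of every SQLP satisfying (A1)–(A4) if and only if $\sup_kka_k=\infty$. Every other schedule fails with probability one on problem (3), for any fixed starting point and almost every $\bar\omega$.*

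### 4.2 The threshold for the initial step size at a sharp optimum

The optimum of (3) is not sharp. Under (B4), Theorem 3(b) shows that the harmonic schedule converges for $\tau$ above a threshold of order $L^2H/\rho^4$. We now show that a threshold of order $\rho^{-4}$ is necessary, even under (B1)–(B5) and without randomness.

**Theorem 8.** *Let $r\in(0,1)$, $\mu>0$ and $\tau\ge1$, and put $\rho=10^{-3}\sqrt r\,\tau^{-1/4}$. There is a one-scenario SQLP in dimension $4\lceil\sqrt\tau\rceil+1$ with $Q=\mu I$, $L=1$ and $H=2$ that satisfies (A1)–(A4) and (B1)–(B5) with this $\rho$. From a suitable starting point, SD with $a_k=\tau/(k+1)$ has $\|\hat x^k-x^*\|\ge\rho/\mu$ for all $k$.*

*Proof.* Set
$$J=\lceil\sqrt\tau\rceil,\quad n=4J,\quad\beta=\frac{\sqrt{r/n}}{64},\quad\kappa=\frac\beta{4(2n+1)},\quad w=\min\Big\{\frac14,\frac r{400\mu n},\frac{\kappa\beta}{2\mu n}\Big\}.$$
Let $K=\lceil\tau/w\rceil$, and define $Z$ by $\mu Z+\beta=8\beta(1+\mu\tau)^K$.

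Write $x=(u,z)\in\mathbb R^n\times\mathbb R$. Let $\bar u$ be the mean of the coordinates of $u$, and let $u^*=(w/2,0,\dots,0)$. Define
$$q(x)=\tfrac\mu2\|x\|^2+\beta z,\qquad h(u)=\max_i(1+u_i-\bar u).$$
The set $X$ is given by $u\in[-w,w]^n$, $z\le Z$, and

$$u_i-u_i^*\ge-\kappa z\quad(i=1,\dots,n),\qquad\sum_i(u_i-u_i^*)\le\kappa z.\tag{14}$$

The starting point is $(0,Z)$.

*The assumptions.* The pieces of $h$ are 1-Lipschitz and take values in $[\frac12,\frac32]$ on $X$. The function $\phi(u)=\frac\mu2\|u\|^2+h(u)-1$ is 2-Lipschitz on the box and takes values in $[0,3w]$.

The constraints (14) imply $z\ge0$ and $\|u-u^*\|_1\le(2n+1)\kappa z=\beta z/4$. With $x^*=(u^*,0)$, it follows that
$$f(x)-f(x^*)\ge\beta z/2\ge(\beta/4)\|x-x^*\|.$$
Since $n\le8\sqrt\tau$, we have $\beta/4\ge\rho$, so (B4) holds.

Only the first piece of $h$ is active near $u^*$, which gives (B3). The active constraints at $x^*$ are the $n+1$ linearly independent constraints (14), which gives (B1). By sharpness, the derivative of $f$ is positive along every edge leaving $x^*$. Hence all multipliers of active constraints are positive, which gives (B5).

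*The motion in $z$.* Put $s=\mu z+\beta$, and let $s_k$ be its value at $\hat x^k$. When $s\ge2\beta$, every $u$ in the box satisfies (14). Without (14), step 1 separates in $u$ and $z$, and it maps $s$ to $s/(1+\mu\alpha_{k-1})$. This separated solution is therefore the true candidate whenever its value of $s$ is at least $2\beta$.

By the choice of $Z$, the first $K$ serious iterations leave $s_k\ge8\beta$. After them, all step sizes are at most $\tau/K\le w\le1/\mu$. The separated description then remains valid as long as $s_{k-1}\ge4\beta$.

Suppose that $s_k<4\beta$ for the first time at $k=k_1$. Let $k_0\le k_1$ be the first index with $s_{k_0}<8\beta$, so that $k_0>K$. Call a serious iteration $k\in(k_0,k_1]$ *delayed* if the preceding serious iteration has index at most $k/2$, and *prompt* otherwise. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $\alpha_{k-1}$ over the delayed and the prompt iterations. The preceding indices of successive delayed iterations at least double, so
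$$\Sigma_1\le2\tau/K\le2w.$$

*The predicted decrease at a prompt iteration.* Here $\alpha=\alpha_{k-1}\le2\tau/k$. Let $\hat u$ be the $u$-component of $\hat x^{k-1}$. There is one scenario and the incumbent is a former candidate. Hence $m_{k-1}(\hat u)=h(\hat u)$, and the test in step 5 uses true values of $f$.

Each cut of $m_{k-1}$ is one piece of $h$ multiplied by $j/(k-1)$, where $j$ is the iteration that created it. The cuts with $j\ge k-J$ involve at most $2J=n/2$ indices $i$. Choose $v\in\{\pm1\}^n$ with zero sum and with $v_i=-1$ at these indices. Put
$$t=\frac\alpha{8n}\le\min\Big\{w,\frac J{4k}\Big\},\qquad u'=\Big(1-\frac tw\Big)\hat u+tv.$$
The point $u'$ lies in the box, and the $i$th piece of $h$ is at most $h(\hat u)+tv_i$ there.

The cuts with $j\ge k-J$ are thus at most $h(\hat u)-t$ at $u'$. The others are at most $h(\hat u)+t-J/(2k)\le h(\hat u)-t$. In addition,
$$\tfrac\mu2\|u'\|^2\le\tfrac\mu2\|\hat u\|^2+t/2,\qquad\|u'-\hat u\|^2\le4nt^2.$$
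The $u$-part of $\delta_k$ is therefore at least $t/2-2nt^2/\alpha=\alpha/(32n)$.

*Conclusion.* At any serious iteration in $(k_0,k_1]$, the $z$-part of the objective decreases by an amount between $0$ and $\alpha(8\beta)^2=r\alpha/(64n)$. By step 5, a prompt iteration lowers $\phi$ by at least $r\alpha/(64n)$. A delayed iteration raises it by at most $r\alpha/(64n)$. Since $0\le\phi\le3w$,
$$\Sigma_2\le\Sigma_1+192nw/r.$$
Including iteration $k_0$, the serious step sizes in $[k_0,k_1]$ add up to at most $5w+192nw/r\le1/(2\mu)$. Hence $s_{k_1}\ge8\beta e^{-1/2}>4\beta$, a contradiction. Every incumbent therefore has $z\ge3\beta/\mu\ge\rho/\mu$. □

Since $\mu$ is arbitrary in Theorem 8, no lower bound on $\tau\mu$ alone ensures convergence. For fixed $r$, the distance $\rho/\mu$ also matches, up to a constant factor, the bound of order $\tau^{-1/4}/\mu$ that Theorem 3 gives for large $\tau$.

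## 5 Convergence Rate of SD with Slower Step Sizes

Throughout this section we assume (A1)–(A4), finitely many scenarios, (C1) and (G), and we take
$$a_k=\tau(k+1)^{-\gamma},\qquad\tau>0,\quad0<\gamma<1.$$
By Theorem 3, $\hat x^k\to x^*$ almost surely, so Lemma 4 applies. We split the error into its components across and along the kink:
$$u^k=P_W(\hat x^k-x^*),\qquad z^k=P_U(\hat x^k-x^*).$$

We first record the local geometry. Suppose that the convex hull of a subset of $\mathcal G$ contains the origin. By (G) and Carathéodory's theorem, it contains the origin in its interior relative to $W$. There are finitely many subsets, so some $\kappa>0$ has the following property.

(∗) The convex hull of a nonempty subset of $\mathcal G$ either has distance at least $2\kappa$ from the origin or contains the ball of radius $4\kappa$ about the origin in $W$.

The second alternative holds for $\mathcal G$ itself, because $x^*$ is optimal and interior.

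Changing one entry of an optimal selection shows that the pieces of $h(\cdot,s)$ active at $x^*$ have gradients with a common projection $v_s$ onto $U$. Shrink $B$ so that it lies in the interior of $X$. On $B$, each $h(\cdot,s)$ is affine along $U$, and the gradient of $F_k$ along $U$ is

$$\zeta_k(x)=P_U\nabla q(x)+\sum_sp^k_sv_s,\qquad\text{with}\quad\|\zeta_k(x)\|\le C(\|x-x^*\|+\nu_k).\tag{15}$$

The bound holds because $P_U\mathcal G=\{0\}$.

For $u\in W$ we have $\max_{g\in\mathcal G}g^\top u\ge4\kappa\|u\|$. After shrinking $B$ again, it follows that for large $k$, $u\in W$, $z\in U$ and $x^*+u+z\in B$,

$$\kappa\|u\|\le F_k(x^*+u+z)-F_k(x^*+z)\le M\|u\|.\tag{16}$$

The next lemma shows that null iterations make geometric progress until they reach the level $1/k$.

**Lemma 9.** *Under the assumptions of this section, almost surely for large $k$:*

*(a) $\|P_Ug^k\|\le C(\|x^k-x^*\|+\nu_k+1/k)$.*

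*(b) If $\|g^k\|<\kappa$, then $\|P_W(x^k-x^*)\|\ge h_0/(2Lk)$.*

*(c) If $k$ is null, then $\Delta_{k+1}\le(1-c)\Delta_k+C/k$.*

*Proof.* Let $e_k=F_{k-1}(x^k)-f_{k-1}(x^k)$. By Lemma 4(b), the fresh cuts of $m_{k-1}$ agree with $F_{k-1}-q$ on $(x^*+U)\cap B$. Hence

$$0\le e_k\le2L\|P_W(x^k-x^*)\|\to0.\tag{17}$$

Let $\ell_1,\ell_2,\dots$ be the cuts of $m_{k-1}$ with positive multipliers, and put $g_i=\nabla q(x^k)+\nabla\ell_i$. Since $x^k$ is interior to $X$, the vector $g^k$ is a convex combination of the $g_i$.

If $\ell_i$ was created at iteration $j$, Lemma 4(a) gives

$$h_0\,\frac{k-1-j}{k-1}\le e_k.\tag{18}$$

Thus $j/k\to1$, and the selection $\boldsymbol\pi$ underlying $\ell_i$ is optimal. Moreover, $\nabla\ell_i$ is within $C(e_k+1/k)$ of $\nabla\ell^{p^k}_{\boldsymbol\pi}$. It follows that every $g_i$ is within $\kappa$ of an element of $\mathcal G$, and that

$$\|P_Ug_i-\zeta_k(x^k)\|\le C(e_k+1/k).\tag{19}$$

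Statement (a) follows from (15), (17) and (19).

Suppose that $\|g^k\|<\kappa$. By (∗), the convex hull of the corresponding elements of $\mathcal G$ contains the ball of radius $4\kappa$ in $W$. Comparing support functions shows that the convex hull of the $P_Wg_i$ contains the ball of radius $3\kappa$. Since $\dim W\ge2$, there are at least three cuts $\ell_i$, and one of them is not fresh. Then (18) gives $e_k\ge h_0/k$, and (17) proves (b).

Now let $k$ be null. If $\|g^k\|\ge\kappa$, then $\alpha_{k-1}\le2\Delta_k/\kappa^2$. Statement (c) follows from Lemma 1(a) with a small constant $t$.

If $\|g^k\|<\kappa$, let $\ell$ be the fresh cut at $x^k$, and put $g_0=\nabla q(x^k)+\nabla\ell$. Then $P_Ug_0=\zeta_k(x^k)$. With $t=\min\{1/3,\kappa/M\}$, the vector $P_W(g^k-tg_0)/(1-t)$ has norm at most $3\kappa$. It therefore equals $\sum_i\lambda_iP_Wg_i$ for some convex weights $\lambda_i$.

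Put $A'=q+\sum_i\lambda_i\ell_i-f_{k-1}(\hat x^{k-1})$. All the $\ell_i$ are retained in $m_k$. Hence, with $A$ and $A_0$ as in the proof of Lemma 1, inequality (10) holds for
$$\varphi=(1-t)A'+tA_0-A.$$
By construction $P_W\nabla\varphi=0$, and (19) gives $\|\nabla\varphi\|\le C(e_k+1/k)$.

All the $\ell_i$ have the same value at $x^k$. Therefore $\varphi(x^k)=te_k'$, where
$$e_k'=F_k(x^k)-F_k(\hat x^{k-1})+\delta_k\ge(1-r)\delta_k.$$
Replacing $F_k$ by $F_{k-1}$ in the definition of $e_k'$ gives $e_k$, so $|e_k'-e_k|\le4H/k$. In particular $e_k'\to0$, and (10) yields
$$\Delta_{k+1}\le\Delta_k-te_k'/2+C/k.$$
This proves (c). □

We now pair the decrease in the objective at serious iterations with the decrease in $\Delta_k$ at null iterations.

**Proposition 10.** *Under the assumptions of this section, almost surely*
$$\|\hat x^k-x^*\|=O(k^{-(1-\gamma)/2}),\qquad\|u^k\|=O(1/k),\qquad\delta_k=O(1/k).$$

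*Proof.* Let $\tilde x^k$ minimize $F_k$ over $X$, and put $E_k=F_k(\hat x^k)-F_k(\tilde x^k)$. By (8), Lemma 4(b) and strong convexity,

$$\Delta_{k+1}\ge c\,\alpha_kE_k.\tag{20}$$

We have $E_k\le E_{k-1}+4H/k$, with an additional decrease of $r\delta_k$ if $k$ is serious. By Lemma 1(b), Lemma 9(c) and (20), the quantity $\Psi_k=E_k+\frac r4\Delta_{k+1}$ satisfies
$$\Psi_k\le\Psi_{k-1}-c\Delta_k+C/k\le(1-ck^{-\gamma})\Psi_{k-1}+C/k.$$
Since $(k-1)^{\gamma-1}-k^{\gamma-1}=o(1/k)$, induction as in Chung's lemma [2] gives $\Psi_k=O(k^{\gamma-1})$. The first claim follows from strong convexity and the bound $\|\tilde x^k-x^*\|\le C\nu_k$.

Next we show that

$$\alpha_{k-1}E_{k-1}=O(1/k).\tag{21}$$

If some iteration in $[k/2,k-1]$ is serious, then $\alpha_{k-1}\le2a_k$, and (21) follows from the bound on $\Psi_{k-1}$. Otherwise Lemma 9(c) applies throughout this interval and gives $\Delta_k=O(1/k)$. Then (21) follows from (20).

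Let $w_k=F_k(\hat x^k)-F_k(x^*+z^k)$. By (16), $w_k$ is comparable to $\|u^k\|$. Since $F_k-F_{k-1}$ is $2L/k$-Lipschitz, a null iteration has $w_k\le(1+C/k)w_{k-1}$.

At a serious iteration, put $\zeta=\zeta_k(x^*+z^{k-1})$. By convexity and (6),
$$F_k(x^*+z^{k-1})-F_k(x^*+z^k)\le\|\zeta\|\sqrt{\alpha_{k-1}\delta_k}\le\tfrac r4\delta_k+\tfrac1r\alpha_{k-1}\|\zeta\|^2.$$
Together with the test in step 5, this gives

$$w_k\le(1+C/k)w_{k-1}-\tfrac{3r}4\delta_k+\tfrac1r\alpha_{k-1}\|\zeta\|^2.\tag{22}$$

For large $k$, the step $-\zeta/\|Q\|$ from $x^*+z^{k-1}$ stays in $B$ and lowers $F_k$ by at least $\|\zeta\|^2/(2\|Q\|)$. With (16), this gives $\|\zeta\|^2\le C(E_{k-1}+1/k)$. By (21), the last term of (22) is therefore $O(1/k)$.

Apply (8) with $y=x^*+z^k$. By (16), $\Delta_{k+1}\ge\frac12\min\{w_k,\kappa^2\alpha_k\}$. Hence $\Phi_k=w_k+\frac r4\Delta_{k+1}$ satisfies
$$\Phi_k\le\Phi_{k-1}-c\Delta_k+C/k\le\Phi_{k-1}-c\min\{\Phi_{k-1},a_k\}+C/k,$$
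where we may take $c<1$.

Since $ka_k\to\infty$ and $\sum a_k=\infty$, there are arbitrarily large $k$ with $\Phi_{k-1}\le a_k$. For such a $k$, we get $\Phi_k\le(1-c)a_k+C/k\le a_{k+1}$, so this inequality persists. From then on $\Phi_k\le(1-c)\Phi_{k-1}+C/k$. Thus $\Phi_k=O(1/k)$, which proves the other two claims. □

**Theorem 11 (Exact convergence rate of SD).** *Consider an SQLP with finitely many scenarios satisfying (A1)–(A4), and let $a_k=\tau(k+1)^{-\gamma}$ with $\tau>0$ and $0<\gamma<1$.*

*(a) For every $p$ satisfying (C1) and (G), almost surely either $\hat x^N=x^*$ for all large $N$, or*

$$0<\liminf_{N\to\infty}N\|u^N\|\le\limsup_{N\to\infty}N\|u^N\|<\infty.\tag{23}$$

*(b) For almost every $p$ satisfying (C1), (C3) and (G), almost surely (23) holds and*
$$0<\limsup_{N\to\infty}N^{(1-\gamma)/2}\|z^N\|<\infty.$$

*Proof.* The upper bounds are in Proposition 10.

(a) By (6) and Proposition 10, $\|g^k\|^2\le\delta_k/a_k\to0$. Lemma 9(b) therefore applies to every late candidate. If $\mathcal K$ is infinite, each late incumbent $\hat x^N$ is such a candidate $x^k$ with $k\le N$. Hence $\|u^N\|\ge h_0/(2LN)$. If $\mathcal K$ is finite, the last incumbent is $x^*$.

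(b) By Lemma 5(a), we may assume that $\mathcal K$ is infinite, so (23) holds. Consider the event $\|z^k\|=o(k^{-(1-\gamma)/2})$.

In a block $2^i\le k<2^{i+1}$, every serious iteration except possibly the first has $\alpha_{k-1}\le2a_k$. For these iterations, (15) shows that the last term of (22) is $o(1/k)$. Lemma 4(c) gives $\delta_k\ge c/k$. Each of them therefore lowers $w_k$ by at least $c2^{-i}$.

The first serious iteration of the block raises $w_k$ by at most $C2^{-i}$. Each null iteration raises it by at most $C4^{-i}$. Since $0\le w_k\le C2^{-i}$ throughout the block, the number of serious iterations per block is bounded. Thus $\sum_{k\in\mathcal K}a_k<\infty$, and
$$R_N=\sum_{k\in\mathcal K,\ k>N}\alpha_{k-1}\to0.$$

At a serious iteration, Lemma 9(a) and Proposition 10 give
$$\|z^k-z^{k-1}\|\le C\alpha_{k-1}\big(\|z^k\|+\nu_k+1/k\big).$$
Let $Z_N=\sup_{k\ge N}\|z^k\|$. Since $z^k\to0$, summation gives
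$$Z_N\le CR_N(Z_N+\nu_N+1/N).$$
Hence $Z_N=o(\nu_N+1/N)$, and so $\|\hat x^N-x^*\|=o(\nu_N+N^{-1/2})$. By Lemma 5(b) with $Y_N^\epsilon=\hat x^N$, the event has probability zero. □

Theorem 11 shows what remains of the $N^{-1}$ rate on these problems. It holds across the kink, without differentiability or sharpness. There it cannot be improved unless the algorithm lands exactly on $x^*$. In case (b), the full error is, along a subsequence, polynomially larger than the $O(\sqrt{\log N/N})$ error of SAA on the same samples. This is so for every $\tau>0$ and every $\gamma\in(0,1)$.

## 6 Conclusion and Further Directions

The harmonic step size of SA does not carry over to SD, because it has the same order as the error introduced by rescaling the cuts. For non-increasing schedules tending to zero, the exact condition for convergence on every SQLP satisfying (A1)–(A4) is $\sup ka_k=\infty$. Sharpness restores convergence of the harmonic schedule above a threshold for $\tau$. In the worst case, that threshold is governed by the sharpness constant rather than by the curvature.

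Our results concern linear recourse and almost sure behavior. They give no exact rates for quadratic recourse, for optima certified by two cuts, or for problems in which some scenario has zero recourse cost at the optimum.

The lower bounds also depend on two features of the algorithm in [13]: old cuts are updated with the constant lower bound zero, and the schedule is indexed by the number of samples. Updating old cuts with an affine minorant of the new sample, or indexing the schedule by the number of serious iterations, gives a different method to which these bounds do not apply.

## A Proofs of Lemmas

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ samples.

**Proof of Lemma 2.** The sets $V_k$ increase within the finite set $V$, so they are eventually constant.

If $\mathcal K$ is infinite, then $\alpha_k\to0$, and $\delta_k\to0$ by (6). Otherwise all late iterations are null. Lemma 1(a) then gives $\limsup\Delta_k\le2L^2ta_0/(1-r)$ for every $t\in(0,1]$, so again $\delta_k\to0$. In both cases, $\|x^k-\hat x^{k-1}\|^2\le a_0\delta_k\to0$.

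For $k\ge2$, let $\eta_k$ be the conditional probability, given $\mathcal F_{k-1}$, that $h_{V_{k-1}}(x^k,\omega^k)<h(x^k,\omega^k)$. This event adds a new vertex. Hence $\mathbf E\sum_k\eta_k\le|V|$, and $\eta_k\to0$ almost surely. The candidate $x^k$ is $\mathcal F_{k-1}$-measurable, so
$$0\le\int\big(h(x^k,\omega)-h_{V_{k-1}}(x^k,\omega)\big)\,dP(\omega)\le2H\eta_k\to0.$$

Sample averages of bounded random functions that are continuous in $x$ converge almost surely to their means, uniformly on compact sets [20, Theorem 7.48]. Apply this to $h_{V'}$ for each of the finitely many nonempty sets $V'\subseteq V$. We obtain $F_k\to f$ uniformly and $G_k(x^k)-f(x^k)\to0$. Since $\hat x^k-x^k\to0$, (4) gives $f_k(\hat x^k)-f(\hat x^k)\to0$.

With finitely many scenarios, $\eta_k$ is either zero or at least $\min_sp_s$. It is therefore eventually zero. □

**Proof of Lemma 5.** A point $x\in X$ equals $x^*(p)$ exactly when there are weights $\lambda_{s\pi}\ge0$, supported on the vertices attaining $h(x,s)$, such that
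$$\sum_\pi\lambda_{s\pi}=p_s\quad\text{for all }s,\qquad-Qx-b+\sum_{s,\pi}\lambda_{s\pi}T(s)^\top\pi\in N_X(x).$$
Once the supports and the active constraints are fixed, these conditions are linear. The graph of $x^*(\cdot)$ is therefore a finite union of convex polyhedral sets, so $x^*(\cdot)$ is piecewise affine.

Up to a null set, the vectors $p$ satisfying (C3) thus form finitely many open sets $O$, on each of which $x^*(\cdot)$ is affine and not constant. Fix one of them. On $O$, some coordinate of $x^*(p)$ equals $\beta^\top p$, where the entries of $\beta$ are not all equal.

(a) There are countably many finite sample sequences. The incumbents therefore lie in a countable set that does not depend on $p$. The vectors $p\in O$ for which $x^*(p)$ belongs to this set lie in countably many proper affine sections of the simplex, and so form a null set.

(b) Draw $p$ uniformly from the simplex, and then draw the samples from $p$. Let $\bar{\mathbf P}$ be the joint law. Given $\mathcal F_k$, the vector $p$ has the Dirichlet distribution with parameter $kp^k+\mathbf 1$. We use two consequences of this.

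First, the posterior means $(jp^j+\mathbf 1)/(j+S)$ form a martingale converging to $p$. They are within $2S/j$ of $p^j$ in the $\ell_1$ norm. Each coordinate of $p$ has conditional variance at most $1/(4k)$ given $\mathcal F_k$. Doob's maximal inequality therefore gives

$$\bar{\mathbf E}[\nu_k^2\mid\mathcal F_k]\le C_S/k,\tag{24}$$

where $C_S$ depends only on $S$.

Second, along almost every sample path, the posterior law of $\sqrt k\,\beta^\top(p-p^k)$ converges to a centered normal law. Its variance is
$$v^2=\sum_sp^\infty_s\beta_s^2-(\beta^\top p^\infty)^2>0,\qquad p^\infty=\lim_kp^k.$$
This follows from the central limit theorem, applied to the representation of a Dirichlet vector as normalized independent gamma variables. The distribution functions converge uniformly, so

$$\limsup_{k\to\infty}\ \sup_{t\in\mathbb R}\ \bar{\mathbf P}\big(|\beta^\top p-t|\le2\sqrt{\epsilon/k}\ \big|\ \mathcal F_k\big)\le2\sqrt\epsilon/v.\tag{25}$$

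Fix $\epsilon$ and $k_0$. Let $\mathcal A$ be the event that $p\in O$ and the inequality in (12) holds for all $k\in\mathcal K$ with $k\ge k_0$. On $\mathcal A$, each such $k$ satisfies at least one of
$$\nu_k>(\epsilon k)^{-1/2},\qquad\|Y_k^\epsilon-x^*(p)\|\le2\sqrt{\epsilon/k}.$$
Both $Y_k^\epsilon$ and the event $\{k\in\mathcal K\}$ are $\mathcal F_k$-measurable. When $\mathcal K$ is infinite, (24), Markov's inequality and (25) therefore give
$$\limsup_{k\in\mathcal K}\ \bar{\mathbf P}(\mathcal A\mid\mathcal F_k)\le C_S\epsilon+2\sqrt\epsilon/v.$$

Since $p=p^\infty$ almost surely, $\mathcal A$ is determined by the sample sequence up to a null set. By Lévy's zero–one law, $\bar{\mathbf P}(\mathcal A\mid\mathcal F_k)\to1$ almost surely on $\mathcal A$.

Take the union over $k_0$. Almost surely on the event in (b), with $p\in O$, we obtain $1\le C_S\epsilon+2\sqrt\epsilon/v$ for every $\epsilon$. This is impossible for small $\epsilon$. The event is therefore $\bar{\mathbf P}$-null, and Fubini's theorem shows that it has probability zero for almost every $p\in O$. □
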